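# Warm-Up Removes the Gradient Explosion of Deep Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Plain batch-normalized ReLU networks start with gradients that explode exponentially in the depth $L$. Existing models of their weight dynamics treat the explosion as permanent and let growing weight norms compensate for it. We prove that training can remove it. In a limit of large width, batch size and input dimension, with noisy linear targets redrawn at every step, we solve the SGD dynamics exactly, for any depth, number of steps and layer-wise schedule. A learning rate warm-up, or equalizing the effective learning rates (ELRs), ends the explosion in $O(L)$ steps, which is optimal for steps of bounded size. The fraction of feature variance that is linear in the input rises from $e^{-\Omega(L)}$ to more than 23%, and the network then learns a new target to constant correlation in one step. A non-increasing schedule with the same first step needs exponentially long. We also find the limit of this cure: it restores only the leading eigenspace of the data.

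## 1. Introduction

Batch normalization (BN) (Ioffe & Szegedy, 2015) fixes the magnitude of the forward signal in a deep network, but not that of the backward signal. In a randomly initialized BN-ReLU network without skip connections, each layer multiplies the squared gradient by about 1.47 and the correlation between different inputs by about 0.73 (Yang et al., 2019). At a depth of 100, the lowest layers receive enormous gradients, and the features of the highest layers are almost uncorrelated with the input.

Such networks can nevertheless be trained. Ali Mehmeti-Göpel & Wand (2024) do so at depth 110, either by warming up the learning rate or by equalizing the effective learning rates $E_\ell=\|\nabla W^\ell\|_F/\|W^\ell\|_F$. Neither intervention changes the architecture or the initialization. Our objective is to prove that a schedule alone can repair such a network, and to determine how long this takes and what is lost on the way.

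## 2. Related Work and Contributions

Yang et al. (2019) computed the two rates above at initialization, and observed experimentally that gradient scales even out after a step of training. Meterez et al. (2024) avoid the explosion by using orthogonal weights and nearly linear activations. Soleymani et al. (2026) prove that the Lipschitz constants of normalized networks can be exponentially large. Theories of training with normalization rest mostly on weight norms, whose growth lowers the ELR (Arora et al., 2019; Wan et al., 2021). Warm-up is usually explained through the sharpness of the loss (Kalra & Barkeshli, 2024).

Our starting point is the model of Ali Mehmeti-Göpel & Wand (2024). They assume that the *base gradient* $\|W^\ell\|_F\|\nabla W^\ell\|_F$ is constant in time. From this they deduce that ELR ratios converge to 1 under a constant learning rate, and that a suitable warm-up equalizes them in $L$ steps. Their model is accurate when gradients are replaced by isotropic noise, but it deviates for backpropagated gradients. They leave open both the case of non-constant base gradients and a causal link to trainability.

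Our derivation uses the master theorem of Yang (2020) in the feature learning regime (Yang & Hu, 2021), where updates are small in Frobenius norm but not in spectral norm (Yang, Simon & Bernstein, 2023). For nonlinear networks, the resulting equations involve non-Gaussian processes and are generally solved by sampling (Bordelon & Pehlevan, 2022). The splitting of features into a linear part and effective noise is known for deep random networks (Schröder et al., 2023) and for one gradient step in a two-layer network (Ba et al., 2022). Closest to our mechanism, Maennel et al. (2020) proved that training on random labels aligns the first layer with the principal components of the data, and showed empirically that this speeds up later training.

In this work, we reduce true backpropagation in all layers to a closed scalar recurrence (Theorem 3.2). Base gradients turn out to change exponentially while weight norms stay fixed, and under a constant learning rate the ratios of consecutive ELRs tend to 0 (Theorem 3.6). Our main result is that warm-up removes the explosion and restores learning in $O(L)$ steps (Theorem 3.8). No schedule with bounded steps is faster by more than a constant factor (Theorem 3.9), and non-increasing schedules are exponentially slower (Theorem 3.7). Finally, we show that the recovered signal is confined to the leading eigenspace (Theorem 3.10).

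## 3. The Self-Damping Effect and Its Dynamics

A gradient step adds outer products of errors and activations to a weight matrix. Even if the errors are pure noise, the step amplifies those directions in which the activations have large variance. The part of the activations that is linear in the input occupies few directions and is amplified. The nonlinear part is spread over many more directions and is not. BN then divides everything by the enlarged standard deviation. This damps the random bulk of the matrix, which is what carries the exploding gradient. We call this effect *self-damping*.

### 3.1. Network, Data and Training Protocol

**Data:** Fix $\mu_1>\dots>\mu_J>0$ with $\sum_j\mu_j=1$. The case $J=1$ is isotropic. A sample is $x=(x^1,\dots,x^J)\in\mathbb R^{Jd}$, with the $x^j$ independent and uniform on the unit sphere of $\mathbb R^d$. The input is $h^0=Ax\in\mathbb R^n$, where the fixed matrix $A$ has independent $\mathcal N(0,\mu_j)$ entries in block $j$. We call block $j$ the $j$-th eigenspace.

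**Network:** For $L\ge2$ and a batch $b=1,\dots,B$, let
$$z^\ell_b=W^\ell h^{\ell-1}_b,\qquad \hat z^\ell=\mathrm{BN}(z^\ell),\qquad h^\ell_b=\phi(\hat z^\ell_b),$$
with output $\hat z^L$. The matrices $W^\ell\in\mathbb R^{n\times n}$ start with independent $\mathcal N(0,1/n)$ entries. For each neuron, BN subtracts the batch mean and divides by $\psi(v)$, where $v$ is the batch variance. Here $\psi$ is any positive $C^1$ function on $[0,\infty)$ that equals $\sqrt v$ for $v\ge\epsilon$, with $\epsilon\in(0,1)$. Gradients flow through the batch statistics.

The activation $\phi$ is the ReLU, shifted and scaled to mean 0 and variance 1 under a standard Gaussian $Z$. The next BN removes the shift, and the scale only changes $\epsilon$. We write
$$\chi=\mathbb E\,\phi'(Z)^2=\frac{\pi}{\pi-1},\qquad \rho=(\mathbb E\,\phi'(Z))^2=\frac\chi2,\qquad \kappa=\sqrt{\rho/2}.$$
Note that $\kappa<\rho<1<\rho\chi$ and $\kappa\sqrt\chi=\rho$.

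**Training:** Fix $\gamma\ge0$. Step $t$ draws a new batch and a new teacher $\Theta_t\in\mathbb R^{n\times Jd}$, and uses the targets
$$y_b=\sqrt{\gamma d/B}\;\Theta_tx_b+\varepsilon_b .$$
Both $\Theta_t$ and $\varepsilon_b$ have independent standard Gaussian entries. With this scaling, least squares on a large batch recovers the teacher with cosine $\sqrt{\gamma/(1+\gamma)}$. The case $\gamma=0$ is training on random labels. The loss and the update are
$$\mathcal L_t=-\frac1{nB}\sum_b\langle y_b,\hat z^L_b\rangle,\qquad W^\ell(t+1)=W^\ell(t)-\lambda_\ell(t)\sqrt{dB}\;\nabla_{W^\ell}\mathcal L_t,$$
with deterministic $\lambda_\ell(t)\ge0$. For exactly normalized outputs, $\mathcal L_t$ is the squared loss up to a constant.

### 3.2. Training Dynamics Induced by Self-Damping

**Definition 3.1 (Cascade Model).** The state consists of numbers $s_{\ell j}(t)$ for $1\le\ell\le L$ and $1\le j\le J$, with $s_{\ell j}(0)=0$. At each time, put $p_{0j}=\mu_j$, $q_0=1$, $f_{0j}=0$ and
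$$p_{\ell j}=\rho\,(p_{\ell-1,j}+s_{\ell j}),\qquad q_\ell=q_{\ell-1}+\sum_js_{\ell j},\tag{1}$$
$$\beta_\ell^2=\chi^{L-\ell}\,\frac{q_{\ell-1}}{q_L},\qquad f_{\ell j}=\kappa f_{\ell-1,j}+\lambda_\ell\beta_\ell\,\frac{p_{\ell-1,j}}{\sqrt{q_{\ell-1}}}.\tag{2}$$
With $w_\ell=1+\gamma2^{\ell-L}$, the state evolves by
$$s_{\ell j}(t+1)=s_{\ell j}(t)+w_\ell f_{\ell j}(t)^2.\tag{3}$$
We abbreviate $\sigma_\ell^2=q_\ell/q_{\ell-1}$ and $a_{\ell j}=p_{\ell j}/q_\ell$. We write $s_\ell,p_\ell,a_\ell$ for the sums over $j$, and $\beta_{\max}=\max_\ell\beta_\ell$.

Below, $X\to x$ means $\lim_{d\to\infty}\limsup_{B\to\infty}\limsup_{n\to\infty}\mathbb P(|X-x|>\varepsilon)=0$ for every $\varepsilon>0$.

**Theorem 3.2 (Exact Weight Dynamics).** *Fix any depth, schedule and step $t$. Let $\delta^\ell_b=-nB\,\partial\mathcal L_t/\partial z^\ell_b$ be the backpropagated errors.*

1. *Gradients: $\frac1{nB}\sum_b|\delta^\ell_b|^2\to\beta_\ell^2$, $\;\frac1n\|W^\ell\|_F^2\to1$, and*
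$$\sqrt{nB}\,E_\ell\to\bar E_\ell:=\beta_\ell\sqrt{1+(w_\ell-1)a_{\ell-1}}.$$
2. *Signal: for $\ell<L$, the fraction of the variance of $h^\ell$ that is linear in $x^j$ satisfies*
$$\frac dn\Big\|\frac1B\sum_bh^\ell_b\,(x_b^j)^\top\Big\|_F^2\to a_{\ell j}.$$
3. *Learning: on the unseen batch $t+1$, the correlation of the output with teacher $t$ on eigenspace $j$ satisfies*
$$\frac1{nB}\sum_b\langle\hat z^L_b,\Theta_tx^j_b\rangle\to\mathrm{cor}_j(t):=\frac{\sqrt\gamma\,f_{Lj}(t)}{\sqrt{q_L(t+1)}}.$$

We give the proof in Appendix A. At $t=0$ we recover the known rates $\beta_\ell^2=\chi^{L-\ell}$ and $a_\ell=\rho^\ell$. Since weight norms do not move, every later change of an ELR is a change of the base gradient.

The rest of this section analyzes the cascade model. Constants $c,C>0$ depend only on $\gamma$ and $J$, and never on the depth.

### 3.3. Step Sizes and Elementary Bounds

By (1), $a_\ell\le1$, so $\beta_\ell\le\bar E_\ell\le\sqrt{1+\gamma}\,\beta_\ell$. The quantities $p$ and $q$ are non-decreasing in time, and $q_\ell$ is non-decreasing in $\ell$.

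**Definition 3.3 (Step Sizes and Schedules).** The *step size* of layer $\ell$ is $\eta_\ell=\lambda_\ell\beta_\ell$. A schedule is *global* if $\lambda_\ell$ does not depend on $\ell$. For $\theta>0$, the *warm-up* is the global schedule $\lambda=\theta/\beta_{\max}$. The *equal-ELR schedule* is $\lambda_\ell=\theta/\bar E_\ell$, as in LARS (You et al., 2017).

An update has relative Frobenius norm of order $\eta_\ell\sqrt{d/n}$. Our warm-up is modeled on the subcritical warm-up of Ali Mehmeti-Göpel & Wand (2024), which also sets the rate from the largest ELRs, but its steps are smaller by a factor of order $\sqrt{d/n}$.

If we regard the sequences $\eta$ and $q$ as given, then $p_{\ell j}$ and $f_{\ell j}$ are polynomials in $\mu_j$. Their coefficients are non-negative and independent of $j$, and they have no constant term. Therefore
$$p_{\ell j}/\mu_j\ \text{ and }\ f_{\ell j}/\mu_j\ \text{ are non-decreasing in }\mu_j.\tag{4}$$
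Write $(\kappa*b)_\ell=\sum_{k=1}^\ell\kappa^{\ell-k}b_{k-1}$. If all step sizes are at most $\theta$, then (2) gives
$$f_{\ell j}\le\theta\sqrt{q_{\ell-1}}\,(\kappa*a_{\cdot j})_\ell,\qquad \mathrm{cor}_j\le\theta\sqrt\gamma\,(\kappa*a_{\cdot j})_L.\tag{5}$$

**Proposition 3.4 (Geometric Tails).** *If $R\ge1$ and $0\le b_k\le\min(1,R\rho^k)$ for all $k$, then*
$$(\kappa*b)_L\le CR\rho^L,\qquad\sum_{\ell\ge1}\rho^{1-\ell}(\kappa*b)_\ell^2\le CR.$$

*Proof.* The first bound follows from $\kappa<\rho$. For the second, the sequence $\rho^{(1-\ell)/2}(\kappa*b)_\ell$ is a convolution of $\rho^{-k/2}b_k$ with the summable sequence $2^{-i/2}$. By Young's inequality, the sum is at most $C\sum_k\min(\rho^{-k},R^2\rho^k)$. This splits into two geometric series, each at most $R/(1-\rho)$. ∎

### 3.4. Evolution of the ELR Ratios

**Proposition 3.5 (The Explosion Never Returns).** *Under any global schedule, every $\sigma_\ell$ is non-decreasing in time. Hence every $\beta_\ell$ and every ratio $\beta_\ell/\beta_{\ell+1}=\sqrt\chi/\sigma_\ell$ is non-increasing, and the warm-up is a non-decreasing schedule.*

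*Proof.* A function $F\ge0$ on a product of finite chains is log-supermodular (LSM) if $F(x)F(y)\le F(x\wedge y)F(x\vee y)$. Products of LSM functions are LSM, and summing out a variable preserves the property (Ahlswede & Daykin, 1978; Karlin & Rinott, 1980). Functions of one variable and the indicators $1_{k\le\ell}$ and $1_{u<t}$ are LSM.

Order the eigenspaces by $\mu_j$. Let $e(0,-1,j)=\mu_j$, let $e(k,u,j)=w_kf_{kj}(u)^2$ for $k\ge1$ and $u\ge0$, and let $e=0$ elsewhere. Then
$$q_\ell(t)=\sum_j\sum_{k\le\ell}\sum_{u<t}e(k,u,j),\qquad p_{\ell j}(t)=\sum_{k\le\ell}\sum_{u<t}\rho^{\ell-(k-1)_+}e(k,u,j).$$
For a global schedule we also have
$$f_{\ell j}(t)=\frac{\lambda(t)}{\sqrt{q_L(t)}}\sum_{k=1}^\ell\kappa^{\ell-k}\chi^{(L-k)/2}\,p_{k-1,j}(t).\tag{6}$$

Suppose that $e$ is LSM on the layers below $\ell$, which is trivial for $\ell=1$. Then so is $p$. By (6), $w f^2$ is LSM on the layers $1,\dots,\ell$. The only remaining pairs with non-zero product are $(0,-1,j)$ and $(k,u,j')$. For these we need $\mu_jf_{kj'}^2\le\mu_{j'}f_{kj}^2$ when $\mu_j>\mu_{j'}$, and this follows from (4).

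By induction $e$ is LSM, and therefore so is $q$. In particular, $q_\ell(t)q_{\ell-1}(t+1)\le q_{\ell-1}(t)q_\ell(t+1)$. The other claims follow from $\beta_\ell=\chi^{(L-\ell)/2}/\prod_{k\ge\ell}\sigma_k$. ∎

**Theorem 3.6 (Ratios Flip and Do Not Recover).** *For any constant global $\lambda>0$ and any $\ell<L$,*
$$\bar E_\ell(t)/\bar E_{\ell+1}(t)\asymp(1+t)^{-2^{\ell-2-L}},$$
*where the implied constants are independent of $t$. In particular, the ratio tends to 0.*

*Proof.* Let $\tau(t)=1+\sum_{u<t}1/q_L(u)$. Its increments are at most 1, so $1+\sum_{u<t}\tau(u)^m/q_L(u)\asymp\tau(t)^{m+1}$ for every $m\ge0$.

We claim that $p_{\ell j}\asymp q_\ell\asymp\tau^{2^\ell-1}$. This is clear for $\ell=0$. If it holds below $\ell$, then (6) gives $f_{\ell j}^2\asymp\tau^{2^\ell-2}/q_L$. Thus $1+s_{\ell j}\asymp\tau^{2^\ell-1}$, and (1) proves the claim for $\ell$.

Taking $m=2^L-1$ yields $1+t\asymp\tau^{2^L}$. The ratio is comparable to $1/\sigma_\ell\asymp\tau^{-2^{\ell-2}}$. ∎

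### 3.5. Analysis Without Warm-Up

**Theorem 3.7 (Exponential Delay).** *Consider a non-increasing global schedule whose largest initial step size is $\theta>0$. For all $t$, $\ell$ and $j$,*
$$\frac{\beta_{\max}^2}{\beta_L^2}\ge\frac{c\,\chi^L}{1+\theta^2t},\qquad a_\ell\le C(1+\theta^2t)\rho^\ell,\qquad \mathrm{cor}_j\le C\theta(1+\theta^2t)\rho^L.$$

*Proof.* We have $\lambda\le\theta\chi^{(1-L)/2}$ and $\beta_\ell\le\chi^{(L-\ell)/2}$, so $\eta_\ell\le\theta\chi^{(1-\ell)/2}$. Since $\kappa\sqrt\chi<1$, (2) gives $f_{\ell j}\le C\theta\chi^{(1-\ell)/2}\sqrt{q_{\ell-1}}$. Summing over time,
$$s_\ell(t)\le C\theta^2t\,\chi^{1-\ell}\,q_{\ell-1}(t).\tag{7}$$
Insert this into $p_\ell=\rho^\ell+\sum_{k\le\ell}\rho^{\ell-k+1}s_k$. As $\rho\chi>1$, we obtain the second bound. The third follows from (5) and Proposition 3.4.

For the first bound, let $k\ge0$ be the least integer with $\chi^k\ge1+\theta^2t$. If $k\ge L$, the bound is trivial. Otherwise, (7) gives $q_{L-1}/q_k\le\exp(C\sum_{i\ge0}\chi^{-i})$. Hence $\beta_{k+1}^2/\beta_L^2=\chi^{L-1-k}q_k/q_{L-1}\ge c\chi^{L-k}$. ∎

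### 3.6. Analysis With Warm-Up

Let $T_*$ be the first time at which $\beta_L=\beta_{\max}$. Since $\beta_L=1/\sigma_L\le1$, the mean squared error signal is then at most 1 in every layer, and the explosion is gone.

**Theorem 3.8 (Warm-Up Restores Trainability).** *Let $0<\theta\le1$, and suppose that at all times*
$$\frac{\theta}{\sqrt{1+\gamma}}\,\frac{\beta_\ell}{\beta_{\max}}\le\eta_\ell\le\theta .$$
*This includes the warm-up and the equal-ELR schedule. Then:*

1. *$T_*\le CL/\theta^2$.*
2. *$a_{L-1}(T_*)\ge\rho/\pi>0.23$.*
3. *$\mathrm{cor}_1(T_*)\ge c\,\theta\sqrt\gamma$.*
4. *If step $T_*$ instead updates only the last layer, with step size $\eta>0$, then $\sum_j\mathrm{cor}_j(T_*)^2\ge\gamma/(1+\gamma+C/\eta^2)$.*

For isotropic data, the last statement brings a network of any depth arbitrarily close to the correlation achieved by least squares.

*Proof.* Put $G_k=q_k\chi^{-k}$ for $0\le k<L$, and $m=\max_kG_k$. Then $\beta_{k+1}^2/\beta_{\max}^2=G_k/m$. So $T_*$ is the first time at which $L-1$ maximizes $G$. Also, $m$ is non-decreasing and $m(0)=1$.

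*A maximizer carries signal.* If $k\ge1$ maximizes $G$, then $q_k\ge\chi q_{k-1}$, and thus $s_k\ge(1-1/\chi)q_k=q_k/\pi$. Together with $p_0=q_0$, this shows
$$p_k\ge(\rho/\pi)\,q_k\quad\text{for every maximizer }k.\tag{8}$$
Statement 2 follows once we know that $T_*$ is finite.

*The maximum doubles quickly.* Let $t<T_*$, and let $k\le L-2$ be a maximizer at time $t$. By (8) and monotonicity, $p_k(u)\ge(\rho/\pi)\chi^km(t)$ for all $u\ge t$. As long as $m(u)\le2m(t)$, the lower bound on the step sizes gives
$$G_{k+1}(u+1)-G_{k+1}(u)\ \ge\ \frac{\eta_{k+1}^2\,p_k^2}{\chi^{k+1}J\,q_k}(u)\ \ge\ \frac{\theta^2\,p_k(u)^2}{(1+\gamma)\chi^{2k+1}J\,m(u)}\ \ge\ c\,\theta^2m(t).$$
Since $G_{k+1}\le m$, there is an integer $N\le C_1/\theta^2$ such that
$$m(t+N)\ge2m(t)\quad\text{for all }t<T_*.\tag{9}$$

*It cannot double too often.* Young's inequality applied to (2), together with $p_{kj}\le q_k$, gives
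$$\sum_{k\le\ell}f_{kj}^2\le\frac{\theta^2}{(1-\kappa)^2}\sum_{k<\ell}p_{kj}.$$
By (1), $\sum_{k<\ell}p_k\le q_{\ell-1}/(1-\rho)$. Hence
$$q_\ell(t+1)-q_\ell(t)\le C_2\theta^2q_{\ell-1}(t).\tag{10}$$
By induction on $t$, $q_\ell(t)\le M^\ell(1+C_2\theta^2/M)^t$ for every $M\ge1$. Choose $M=\max(1,3C_1C_2)$. If $iN\le T_*$, then
$$2^i\le m(iN)\le M^Le^{i/3}.$$
This forces $i\le CL$ and proves statement 1.

*The network learns.* By (9), $\sum_{t\le T_*}m(t)\le2N\,m(T_*)$. Moreover $q_{L-1}(t)\le\chi^{L-1}m(t)$, with equality at $T_*$. Summing (10) therefore gives
$$q_L(T_*)\le q_L(T_*+1)\le(1+2C_1C_2)\,q_{L-1}(T_*).\tag{11}$$
At time $T_*$ we have $\eta_L\ge\theta/\sqrt{1+\gamma}$. By (4) and (8), $a_{L-1,1}\ge\rho/(\pi J)$. Since $f_{L1}\ge\eta_L\sqrt{q_{L-1}}\,a_{L-1,1}$, statement 3 follows from (11).

If only the last layer is updated, then $f_{Lj}=\eta\sqrt{q_{L-1}}\,a_{L-1,j}$, and
$$\sum_j\mathrm{cor}_j^2=\frac{\gamma\eta^2\sum_ja_{L-1,j}^2}{\sigma_L^2+(1+\gamma)\eta^2\sum_ja_{L-1,j}^2}.$$
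By (11), $\sigma_L^2(T_*)\le C$, which proves statement 4. ∎

The warm-up and the constant schedule $\lambda=\theta\chi^{(1-L)/2}$ share the network, the data and the first step. By Theorems 3.7 and 3.8, the first needs linearly many steps and the second exponentially many. We now show that linear time cannot be improved.

**Theorem 3.9 (Linear Time Is Optimal).** *For any layer-wise schedule with step sizes at most $\theta$,*
$$a_\ell(t)\le\rho^\ell e^{C\theta^2t},\qquad \mathrm{cor}_j(t)\le C\theta\rho^Le^{C\theta^2t},\qquad T_*\ge(cL-C)/\theta^2.$$

*Proof.* Let $R(t)=\max_{\ell\ge0}\rho^{-\ell}a_\ell(t)\ge1$, so that $R(0)=1$. By (5) and Proposition 3.4,
$$p_\ell(t+1)-p_\ell(t)=\sum_{k\le\ell}\rho^{\ell-k+1}w_k\sum_jf_{kj}^2\le C\theta^2R(t)\,\rho^\ell q_\ell(t).$$
Dividing by $q_\ell(t+1)\ge q_\ell(t)$ gives $R(t+1)\le(1+C\theta^2)R(t)$. This proves the first bound, and the second follows from (5) and Proposition 3.4. Inequality (8) holds for every schedule, so $a_{L-1}(T_*)\ge\rho/\pi$. This gives the third bound. ∎

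### 3.7. Only the Leading Eigenspace Is Restored

By (2) and (3), each layer squares the signal it receives. A small advantage of one eigenspace is therefore compounded with depth.

**Theorem 3.10 (Vanishing Dimensionality).** *Let $j\ge2$ and $\Delta=1-\mu_j/\mu_1$. For any layer-wise schedule with step sizes at most $\theta$, and for all $t\le T$,*
$$a_{\ell j}(t)\le2R\rho^\ell,\qquad\mathrm{cor}_j(t)\le C\theta R\rho^L,\qquad R=\Big(1+\frac{C\theta^2T}{\Delta}\Big)^{\lceil\log_{3/2}(L/\Delta)\rceil}.$$

If $\theta$, $T$ and $1/\Delta$ are polynomial in $L$, then $R=e^{O(\log^2L)}$. Eigenspace $j$ then decays with depth at the same exponential rate as at initialization.

*Proof.* For $0<r\le1-\Delta$, define the excess
$$b_\ell(r)=\max_{t\le T}\big(a_{\ell j}(t)-r\,a_{\ell1}(t)\big)_+\le1.$$
By (4), $b_\ell(1-\Delta)=0$. Suppose that $b_\ell(r)\le R'\rho^\ell$ for all $\ell$, with $R'\ge1$. By (2),
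$$f_{kj}\le rf_{k1}+\theta\sqrt{q_{k-1}}\,(\kappa*b(r))_k.$$
Use $(x+y)^2\le x^2/\sqrt r+y^2/(1-\sqrt r)$ and $1-\sqrt r\ge\Delta/2$ to obtain
$$f_{kj}^2\le r^{3/2}f_{k1}^2+\frac{2\theta^2}{\Delta}\,q_{k-1}\,(\kappa*b(r))_k^2.$$
Now sum over times before $t$ and over $k\le\ell$, with weights $\rho^{\ell-k+1}w_k$. Proposition 3.4 gives
$$p_{\ell j}-r^{3/2}p_{\ell1}\le\rho^\ell\big(1+C\theta^2TR'q_\ell/\Delta\big).$$
Hence $b_\ell(r^{3/2})\le R'(1+C\theta^2T/\Delta)\rho^\ell$.

Start from $r=1-\Delta$ and $R'=1$, and iterate $\lceil\log_{3/2}(L/\Delta)\rceil$ times. We arrive at $R'=R$ and $r\le e^{-L}\le\rho^\ell$. Thus $a_{\ell j}\le r+R\rho^\ell\le2R\rho^\ell$. The bound on $\mathrm{cor}_j$ follows from (5) and Proposition 3.4. ∎

## 4. Comparison with Reported Experiments

We ran no experiments. Those of Ali Mehmeti-Göpel & Wand (2024) use finite convolutional networks with fixed labels, so the comparison is qualitative. Three of their observations are not explained by constant base gradients, and each has a counterpart above.

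**Smaller gradients:** They find that real gradients shrink more than predicted, and that the transition occurs at lower learning rates (their Figures 2 and 4). Self-damping sets in at relative step length $\sqrt{d/n}$, well before weight norms grow.

**No recovery:** At a large constant learning rate, the ELRs of their lowest layers fall below those of the highest layers and stay there (their Figure 3). Theorem 3.6 exhibits this behavior.

**A remaining gap:** On ImageNet, warm-up and equal ELRs raise the accuracy of their plain network from 8.5% to about 42% and 48%, against 73% with skip connections. They name vanishing dimensionality as a possible cause of such gaps. Theorem 3.10 proves a loss of this kind, which no polynomially bounded schedule avoids in our setting.

## 5. Discussion and Future Work

We have solved the weight dynamics of deep BN-ReLU networks under true backpropagation in a high-dimensional limit. In this setting the gradient explosion is a transient state, and the schedule decides whether it lasts for linearly or exponentially many steps. The cure needs no informative labels: it also works for $\gamma=0$.

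Two limitations remain. First, the limits are taken one after another, and we prove no rates. We do not claim that sizes polynomial in $L$ suffice. In fact, Theorem 3.10 suggests that at such sizes, sampling fluctuations will split the leading eigenspace itself. Second, the teachers of different steps are independent. Our statements about learning therefore concern a target that is seen once, after training on unrelated or synthetic targets. A fixed teacher correlates the error signals of different steps, and our derivation of the recurrence then no longer applies. We consider this the most important extension.

## A. Additional Proofs

This appendix proves Theorem 3.2. Constants may now depend on everything except $n$, $B$ and $d$. We write $\operatorname{avg}$ for an average over batch indices, a bar for a batch mean, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

Let $\mathcal J(z)$ be the $B\times B$ Jacobian of $\phi\circ\mathrm{BN}$ for one neuron. In layer $L$, $\phi$ is replaced by the identity. The functions $1/\psi$ and $v\psi'/\psi^2$ are bounded, so differentiation gives
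$$\mathcal J=\Lambda+\mathcal R,\quad\Lambda=\operatorname{diag}\Big(\frac{\phi'(\hat z_b)}{\psi(v)}\Big),\quad\|\Lambda\|+\|\mathcal R\|_{HS}\le C,\quad\mathcal J\mathbf 1=0,\tag{12}$$
where $\mathcal R$ has rank at most two. In particular, BN and $\phi\circ\mathrm{BN}$ are $C$-Lipschitz on $\mathbb R^B$. Backpropagation reads
$$g^L=y,\qquad\delta^\ell=\mathcal J(z^\ell)^\top g^\ell\ \text{ (for each neuron)},\qquad g_b^{\ell-1}=W^{\ell\top}\delta_b^\ell.$$
Since $\sum_b\delta_b^\ell=0$, the activations in the weight gradient may be centered over the batch.

### A.1. The Infinite-Width Network

Fix $d$, $B$ and the batches, each consisting of distinct points. For $0\le\ell\le L$, take a probability space generated by three independent infinite sequences of standard Gaussians, and let $\mathcal H_\ell$ be its $L^2$ space. Let $\mathcal U_\ell$ and $\mathcal V_\ell$ be the closed spans of the first two sequences. The third supplies auxiliary standard Gaussian vectors $\alpha_t^\ell\in\mathbb R^{Jd}$. Choose linear isometries
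$$U_\ell:\mathcal H_{\ell-1}\to\mathcal U_\ell,\qquad V_\ell:\mathcal H_\ell\to\mathcal V_{\ell-1}.$$

We identify a random vector in $\mathbb R^k$ with the operator $\mathbb R^k\to\mathcal H_\ell$ that maps the basis vectors to its entries. Represent a row of $A$ by a vector $P^0$ with entries in $\mathcal U_0$. Represent the rows of the teachers and of the label noise in $\mathcal V_L$.

The *limit network* performs the same forward and backward passes on elements of these spaces, with
$$W^\ell(t)=U_\ell+V_\ell^*+\sum_{u<t}Y_u^\ell,\qquad Y_u^\ell=\lambda_\ell(u)\sqrt{d/B}\;D_u^\ell\,(H_u^{\ell-1})^*.\tag{13}$$
Here $D_u^\ell$ and $H^\ell_u$ are the operators of the vectors $(\delta^\ell_b)_b$ and $(h_b^\ell-\bar h^\ell)_b$ at step $u$. Let $\mathcal F_t^\ell$ be the $\sigma$-field generated by $\mathcal U_\ell$ and by $g_u^\ell,\alpha_u^\ell$ for $u<t$.

**Proposition A.1 (Fresh Errors).** *The vector $z_t^\ell$ is $\mathcal F_t^\ell$-measurable. The vector $g^\ell_t$ has entries in $\mathcal V_\ell$ and is independent of $\mathcal F_t^\ell$. Moreover, $g_{t,b}^{\ell-1}=V_\ell\delta_{t,b}^\ell$.*

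*Proof.* We use induction on $t$. If $h_t^{\ell-1}$ is $\mathcal F_t^{\ell-1}$-measurable, its projection onto $\mathcal V_{\ell-1}$ lies in the span of the earlier $g_u^{\ell-1}=V_\ell\delta_u^\ell$. Therefore
$$z_{t,b}^\ell\in U_\ell h_{t,b}^{\ell-1}+\operatorname{span}\{\delta_{u,b'}^\ell:u<t\},\tag{14}$$
which proves measurability layer by layer.

Going backward, $g_t^L=y_t$ is independent of $\mathcal F_t^L$. If $g_t^\ell$ is centered and independent of $\mathcal F_t^\ell$, then $\mathbb E[\delta_t^\ell\mid\mathcal F_t^\ell]=0$. So $\delta_t^\ell$ is orthogonal to $\mathcal U_\ell$ and to all earlier $\delta_u^\ell$. By (13), $g_t^{\ell-1}=V_\ell\delta_t^\ell$. This vector is jointly Gaussian with the generators of $\mathcal F_t^{\ell-1}$ and orthogonal to them, hence independent of them. ∎

**Proposition A.2 (Width Limit).** *As $n\to\infty$, the normalized inner products $\frac1n\langle\cdot,\cdot\rangle$ between vectors of the same layer, at any steps, converge almost surely to those of the limit network.*

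*Proof.* We use Theorem 2.10 and Remark 2.12 of Yang (2020). They apply to any fixed computation built from initial vectors with i.i.d. Gaussian coordinates, products with independent $\mathcal N(0,1/n)$ matrices and their transposes, and polynomially bounded coordinate-wise maps. Coordinate averages of polynomially bounded functions then converge almost surely to expectations of limit variables. The limit of $Wh$ is the sum of two terms:

- A centered Gaussian. These Gaussians have covariances $\mathbb E[hh']$. They are independent of the initial vectors and across matrices, with $W^\top$ counted as a different matrix.
- A correction $\sum_i\xi_i\delta_i$. The $\delta_i$ are the variables previously multiplied by $W^\top$, and the $\xi_i$ are the regression coefficients of $h$ on the Gaussian terms of the $W^\top\delta_i$.

In our notation these terms are $Uh$ and $V^*h$. The rule for $W^\top$ is symmetric.

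Expand each weight matrix into its initial value and its updates, and replace the normalized inner products that appear by their values in the limit network. The theorem applies to this frozen computation, and its limit is (13).

We claim that corresponding vectors of the true and the frozen computation differ by $o(\sqrt n)$. This property is preserved by Lipschitz maps and by the initial matrices, whose norms are almost surely bounded. It also makes the true inner products converge to the frozen values. It is preserved by $(z,g)\mapsto\mathcal J(z)^\top g$, provided that the bounded function $\mathcal J$ is continuous at the limit variable $z$ almost surely. So it remains to show that $z_b^\ell\ne\bar z^\ell$ almost surely.

Suppose that $h_b^{\ell-1}\ne\bar h^{\ell-1}$ in $\mathcal H_{\ell-1}$. This holds for $\ell=1$, because $x_b\neq\bar x$. By (14), $z_b^\ell-\bar z^\ell$ is a non-degenerate Gaussian in $\mathcal U_\ell$ plus one term for each $u<t$. Given $\mathcal F_u^\ell$, the $u$-th term is a centered Gaussian, possibly zero. Adding these terms in order keeps the sum almost surely non-zero. The sum has mean zero, so it is negative with positive probability. On that event $h_b^\ell<\bar h^\ell$, which continues the induction. ∎

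### A.2. Regular Batches

For a batch, let $Q\in\mathbb R^{B\times Jd}$ have rows $\sqrt{d/B}\,x_b^\top$, and let $r_{bb'}=\max_j|\langle x_b^j,x_{b'}^j\rangle|$. For fixed $d\ge3$, the following hold with probability tending to one as $B\to\infty$:

- **(B1)** Every 1-Lipschitz real function on the batch has empirical variance at most $2/d$.
- **(B2)** $\|Q^\top\operatorname{diag}(\xi)Q-\bar\xi I\|_{HS}^2\le C\operatorname{avg}\xi_b^2$ for all $\xi\in\mathbb R^B$.
- **(B3)** $\operatorname{avg}r_{bb'}^4\le C/d^2$.

To see this, recall the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2/(d-1)$ on a product of unit spheres. Lipschitz functions extend from the batch to the whole space, and the law of large numbers is uniform over them. This gives (B1). The same inequality gives $\mathbb E(d\,x^\top Mx-\operatorname{tr}M)^2\le C\|M\|_{HS}^2$, and the empirical version follows uniformly in $M$. Pairing with $M$ and using Cauchy–Schwarz gives (B2). Finally, (B3) follows from $\mathbb E\langle x^j,x'^j\rangle^4\le3/d^2$.

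It thus suffices to study the limit network along an arbitrary sequence $d\to\infty$ of batches satisfying (B1)–(B3). We use two notions of approximation:

- $M\simeq M'$ means $\|M-M'\|_{HS}^2=o(d)$, in expectation for random matrices.
- $h\approx h'$ means $\operatorname{avg}\|h_b-h_b'\|^2\to0$.

Both are preserved by bounded operators. By (B2), $\|Q\|\le C$ and $Q^\top Q\simeq I$. Consequently, $M\simeq M'$ implies $Mx_b\approx M'x_b$.

**Proposition A.3 (A Priori Bounds).** *At every step and layer,*
$$\|D\|+\|W\|+\|Y\|\le C,\qquad\|H\|^2\le CB/d,\qquad\|H\|_{HS}^2\le CB,\qquad\|Y\|_{HS}^2\le Cd.$$

*Proof.* Put $K^\ell=(D^\ell)^*D^\ell$ and $K^{L+1}=I+\gamma QQ^\top$. By Proposition A.1, $g^\ell$ has covariance $K^{\ell+1}$, and
$$K^\ell=\mathbb E\big[\mathcal J^\top K^{\ell+1}\mathcal J\big].\tag{15}$$
Together with (12), this bounds $\|D\|$.

Suppose that all $\|W^k(t)\|$ are bounded, as they are for $t=0$. All samples of a batch share the same statistics, so $\|h_b-h_{b'}\|\le C|x_b-x_{b'}|$. This bounds $\|H\|_{HS}$. Applying (B1) to $x_b\mapsto\langle e,h_b\rangle$ for unit vectors $e$ bounds $\|H\|$. By (13), the bounds on $Y_t$ and $W(t+1)$ follow. ∎

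### A.3. Closing the Recurrence

In this subsection and the next, $\mathbf p_\ell$ and $\mathbf f_\ell$ denote the diagonal $Jd\times Jd$ matrices with values $p_{\ell j}$ and $f_{\ell j}$ on block $j$.

**Induction hypothesis:** For every $u<t$ and every $\ell\ge1$, there is a vector $\Xi_u^\ell\sim\mathcal N(0,w_\ell I_{Jd})$ that is independent of $\mathcal F_u^\ell$. It is a linear function of $(g_u^\ell,\alpha_u^\ell)$ with $\mathcal F_u^\ell$-measurable coefficients, and it satisfies
$$D_u^\ell Q_u\simeq\beta_\ell(u)\,\Xi_u^\ell,\qquad V_{\ell+1}^*\Xi_u^\ell\simeq2^{-1/2}\,\Xi_u^{\ell+1}\quad(\text{the latter for }\ell<L).\tag{16}$$
In addition, (19) below holds at all steps before $t$. For $t=0$ there is nothing to assume.

**Step 1: A Gaussian comparison network.** The space $\mathcal U_\ell$ and the vectors $\Xi_u^\ell$ are independent, hence jointly Gaussian. At step $t$, define $P^0_t=P^0$, $\tilde h_b^0=P^0x_b$ and
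$$P_t^\ell=\sqrt\rho\,\Big(U_\ell P_t^{\ell-1}+\sum_{u<t}\Xi_u^\ell\mathbf f_\ell(u)\Big),$$
$$\tilde z_b^\ell=U_\ell\tilde h_b^{\ell-1}+\frac1{\sqrt{q_{\ell-1}(t)}}\sum_{u<t}\Xi_u^\ell\mathbf f_\ell(u)\,x_b,\qquad\tilde h_b^\ell=\phi(\tilde z_b^\ell/\sigma_\ell).$$
By induction on $\ell$, using (1) and (3), each $\tilde z_b^\ell$ is a centered Gaussian of variance exactly $\sigma_\ell^2$, and
$$(P_u^\ell)^*P_t^\ell=\mathbf p_\ell(u)\quad\text{for }u\le t.\tag{17}$$

Write $\phi(z)=\sqrt\rho\,z+\phi_2(z)$, where $\phi_2$ has only Hermite components of degree at least two. Then
$$\tilde h_b^\ell=\frac{P_t^\ell x_b}{\sqrt{q_\ell}}+\nu_b^\ell,\qquad\nu_b^\ell=\frac{\sqrt\rho}{\sigma_\ell}U_\ell\nu_b^{\ell-1}+\phi_2(\tilde z_b^\ell/\sigma_\ell),\qquad\nu_b^0=0.$$
The $\phi_2$ term is orthogonal to every variable that is jointly Gaussian with $\tilde z_b^\ell$. By induction on $\ell$, the remainder $\nu^\ell$ of any step is orthogonal to the range of $P^\ell$ of any step.

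For standard Gaussians of correlation $\varrho$, the Hermite expansion gives $|\operatorname{Cov}(F(Z),F(Z'))|\le|\varrho|\operatorname{Var}F$. For $F=\phi_2$, the factor $|\varrho|$ improves to $\varrho^2$. By induction on $\ell$, we obtain $|\langle\tilde z_b,\tilde z_{b'}\rangle|\le Cr_{bb'}$ and $|\langle\nu_b,\nu_{b'}\rangle|\le Cr_{bb'}^2$.

By (B3), this has two consequences. First, batch averages of a fixed square-integrable function of $\tilde z_b$ converge in $L^2$ to their mean. Second, the operator $\Sigma=\operatorname{avg}\nu_b\otimes\nu_b$ satisfies
$$\|\Sigma\|_{HS}^2=\operatorname{avg}\langle\nu_b,\nu_{b'}\rangle^2\le C/d^2.\tag{18}$$

**Step 2: The forward pass.** We show by induction on $\ell$ that
$$z^\ell\approx\tilde z^\ell,\qquad\hat z^\ell\approx\tilde z^\ell/\sigma_\ell,\qquad h^\ell\approx h^\ell-\bar h^\ell\approx\tilde h^\ell.\tag{19}$$
The last relation holds for $\ell=0$ by (B3). Put $S=V_\ell^*+\sum_{u<t}Y_u^\ell$. Since $W^\ell$ is bounded, $z^\ell\approx U_\ell\tilde h^{\ell-1}+S\tilde h^{\ell-1}$. We treat the two parts of $\tilde h^{\ell-1}$ separately.

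*The remainder is annihilated.* We may assume $\ell\ge2$. In layer $\ell-1$, let $\Pi$ be the conditional expectation given $\mathcal U_{\ell-1}$ and the $\Xi_u$ with $u<t$. Then $\Pi\nu_b=\nu_b$. We claim that $\|\Pi V_\ell\|_{HS}^2\le tJd$.

To prove this, choose an orthonormal basis of $\mathcal V_{\ell-1}$ that contains a basis $e_u$ of the span of each $g_u$, $u<t$. The other basis elements are independent of $\mathcal F_t$, so $\Pi$ annihilates them. The $\Xi_{u'}$ with $u'>u$ are jointly independent of $\mathcal F_{u+1}$, and thus
$$\mathbb E|\Pi e_u|^2\le\mathbb E\,\big|\mathbb E[e_u\mid\mathcal F_u,\Xi_u]\big|^2.$$
Given $\mathcal F_u$, the vector $(e_u,\alpha_u)$ is standard Gaussian and $\Xi_u$ consists of $Jd$ linear functions of it. Its conditional mean given $\Xi_u$ is therefore an orthogonal projection of rank at most $Jd$. So the right side is at most $Jd$, which proves the claim.

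With Proposition A.3, we get $\|S\Pi\|\le C$ and $\|S\Pi\|_{HS}^2\le Cd$. By (18),
$$\operatorname{avg}\|S\nu_b\|^2=\operatorname{tr}(\Pi S^*S\Pi\,\Sigma)\le C\sqrt d\,\|\Sigma\|_{HS}\to0.$$

*The linear part follows the recurrence.* By (19) at step $u<t$, the operator $H_u^{\ell-1}$ differs from that of $\tilde h_u^{\ell-1}$ by $o(\sqrt B)$ in Hilbert–Schmidt norm. Using (17) and the orthogonality of the remainder,
$$\sqrt{d/B}\,(H_u^{\ell-1})^*P_t^{\ell-1}\simeq Q_u\,\frac{\mathbf p_{\ell-1}(u)}{\sqrt{q_{\ell-1}(u)}}.$$
The operator $V_\ell^*$ vanishes on $\mathcal U_{\ell-1}$. Hence (16) gives $V_\ell^*P_t^{\ell-1}\simeq\kappa\sum_{u<t}\Xi_u^\ell\mathbf f_{\ell-1}(u)$. Adding the two contributions and using (16) and (2),
$$SP_t^{\ell-1}\simeq\sum_{u<t}\Xi_u^\ell\Big(\kappa\mathbf f_{\ell-1}+\lambda_\ell\beta_\ell\frac{\mathbf p_{\ell-1}}{\sqrt{q_{\ell-1}}}\Big)(u)=\sum_{u<t}\Xi_u^\ell\mathbf f_\ell(u).$$

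This proves $z^\ell\approx\tilde z^\ell$. By Step 1, the batch mean and variance of $\tilde z^\ell$ converge to $0$ and to $\sigma_\ell^2\ge1>\epsilon$. Thus $\mathrm{BN}(\tilde z^\ell)\approx\tilde z^\ell/\sigma_\ell$. The batch mean of $\tilde h^\ell$ also tends to zero. Since BN and $\phi$ are Lipschitz, (19) follows.

**Step 3: The backward covariance.** Each $\tilde z_b^\ell/\sigma_\ell$ is standard Gaussian. By (19), its sign therefore differs from that of $\hat z_b^\ell$ with vanishing average probability. Hence $\Lambda_b\approx\phi'(\tilde z_b^\ell/\sigma_\ell)/\sigma_\ell$. The first two moments of the right side are
$$(m_1,m_2)=\Big(\frac{\sqrt\rho}{\sigma_\ell},\frac{\chi}{\sigma_\ell^2}\Big)\ \text{ for }\ell<L,\qquad(m_1,m_2)=\Big(\frac1{\sigma_L},\frac1{\sigma_L^2}\Big)\ \text{ for }\ell=L.$$
By Step 1, $\operatorname{avg}\Lambda_b^i\to m_i$ in $L^2$ for $i=1,2$. Also, the bounded numbers $\mathbb E\Lambda_b^i-m_i$ and $e_{bb'}=\mathbb E[\Lambda_b\Lambda_{b'}]-m_1^2$ tend to zero in average absolute value.

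Suppose that
$$K^{\ell+1}\simeq\operatorname{diag}(k_b)+k'QQ^\top,\qquad |k_b|\le C,\quad\operatorname{avg}|k_b-k|\to0.\tag{20}$$
This holds for $\ell=L$ with $(k,k')=(1,\gamma)$. By (12) and (15), $K^\ell\simeq\mathbb E[\Lambda K^{\ell+1}\Lambda]$. By Cauchy–Schwarz and (B3),
$$\big\|\mathbb E[\Lambda QQ^\top\Lambda]-m_1^2QQ^\top\big\|_{HS}^2\le Cd^2\operatorname{avg}r_{bb'}^2e_{bb'}^2=o(d).$$
So $K^\ell$ has the form (20), with parameters $(m_2k,\,m_1^2k')$. Since $\rho/\chi=1/2$, downward induction shows that the parameters of $K^\ell$ are
$$\big(\beta_\ell^2,\ \beta_\ell^2(w_\ell-1)\big).\tag{21}$$

**Step 4: The new Gaussian vectors.** Given $\mathcal F_t^\ell$, the vector $Q^\top\delta^\ell$ is a centered Gaussian with covariance $\Gamma=Q^\top\mathcal J^\top K^{\ell+1}\mathcal JQ$. By (12), (20), (B2) and (21),
$$\Gamma\simeq Q^\top\operatorname{diag}(k_b\Lambda_b^2)Q+k'(Q^\top\Lambda Q)^2\simeq(m_2k+m_1^2k')I=\beta_\ell^2w_\ell I.$$
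Define
$$\Xi_t^\ell=\sqrt{w_\ell}\,\Big((\Gamma^{1/2})^+Q^\top\delta^\ell+\operatorname{proj}_{\ker\Gamma}\alpha_t^\ell\Big),$$
where $+$ denotes the pseudo-inverse. Its conditional law given $\mathcal F_t^\ell$ is $\mathcal N(0,w_\ell I)$, so it is independent of $\mathcal F_t^\ell$. Furthermore,
$$\mathbb E\big|Q^\top\delta^\ell-\beta_\ell\Xi_t^\ell\big|^2=\mathbb E\big\|\Gamma^{1/2}-\beta_\ell\sqrt{w_\ell}\,I\big\|_{HS}^2\le\frac{\mathbb E\|\Gamma-\beta_\ell^2w_\ell I\|_{HS}^2}{\beta_\ell^2w_\ell}=o(d).$$
This is the first relation in (16).

For the second, let $\xi\in\mathbb R^B$. By Proposition A.1, the projection of $D^\ell\xi=(g^\ell)^\top\mathcal J\xi$ onto $\mathcal V_\ell$ is $(g^\ell)^\top\mathbb E[\mathcal J]\xi$. Hence $V_{\ell+1}^*D^\ell=D^{\ell+1}\mathbb E[\mathcal J]$. Each row of $Q$ has squared norm $Jd/B$, so Step 3 gives $\mathbb E[\mathcal J]Q\simeq m_1Q$. Therefore
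$$V_{\ell+1}^*\Xi_t^\ell\simeq\frac{m_1\beta_{\ell+1}}{\beta_\ell}\,\Xi_t^{\ell+1}=\sqrt{\rho/\chi}\;\Xi_t^{\ell+1}=2^{-1/2}\,\Xi_t^{\ell+1}.$$
This completes the induction on $t$.

### A.4. Proof of Theorem 3.2

By Proposition A.2, we may evaluate all quantities in the limit network.

*Signal.* Let $Q_j$ be block $j$ of $Q$. Up to $o(1)$, the quantity in statement 2 is $B^{-1}\|H^\ell Q_j\|_{HS}^2$. By (19), we may replace the activations by $\tilde h^\ell$. The remainder $\nu^\ell$ alone contributes at most $\|\Sigma\|_{HS}\|Q_jQ_j^\top\|_{HS}\to0$. By (17) and $Q^\top Q\simeq I$, the linear part contributes $p_{\ell j}/q_\ell+o(1)$. This proves statement 2, also for $\ell=0$.

*Gradients.* The mean squared error signal is $B^{-1}\operatorname{tr}K^\ell$. By (15) and (12), the diagonal entries of $K^\ell$ are those of $K^{\ell+1}$ multiplied by $\mathbb E\Lambda_b^2$, up to an average error $O(B^{-1/2})$. The diagonal of $K^{L+1}$ is $1+\gamma Jd/B$. Since $B\to\infty$ first, we may assume $d/B\to0$, and the limit is $\beta_\ell^2$.

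The updates have bounded Frobenius norm as $n\to\infty$, so $\|W^\ell\|_F^2/n\to1$. Thus $nBE_\ell^2$ converges to $B^{-1}\operatorname{tr}(K^\ell H^*H)$, where $H=H^{\ell-1}$. By Proposition A.3, $\|H^*H\|_{HS}\le CB/\sqrt d$, so we may replace $K^\ell$ by its approximation with parameters (21). The diagonal part contributes $\beta_\ell^2$ by (19). The other part contributes $\beta_\ell^2(w_\ell-1)a_{\ell-1}$ by statement 2. This proves statement 1.

*Learning.* The pair $(\Theta_t,y_t)$ is independent of $\mathcal F_t^L$, and its cross-covariance is $\sqrt\gamma\,Q_t^\top$. Hence
$$\Theta_t^*D_t^LQ_t=\sqrt\gamma\,Q_t^\top\mathbb E[\mathcal J]Q_t\simeq\sqrt\gamma\,\beta_L(t)\,I,$$
and (16) gives $\Theta_t^*\Xi_t^L\simeq\sqrt\gamma\,I$.

At step $t+1$ we have $\hat z^L\approx\tilde z^L/\sigma_L$. Every term of $\tilde z_b^L/\sigma_L$ is $\mathcal F_t^L$-measurable, and thus orthogonal to $\Theta_t$, except for $\Xi_t^L\mathbf f_L(t)x_b/\sqrt{q_L(t+1)}$. The average inner product of this term with $\Theta_tx_b^j$ tends to $\sqrt\gamma\,f_{Lj}(t)/\sqrt{q_L(t+1)}$. This proves statement 3. ∎
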